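# The Cost of Collateral Incisions in DeLP: A Classification over Hereditary Classes of Dialectical Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argument Theory Change revises a defeasible logic program by removing rules until a new argument is warranted. A rule may occur in many arguments, so each removal causes collateral incisions elsewhere in the dialectical tree. This article asks how the shape of the tree determines the difficulty of controlling them. We assume that the tree is given and that removals do not affect defeats between surviving arguments. The *rank* of a hereditary class of shapes is the largest $r$ such that it contains every shape of height at most $r$. With $k$ as parameter, deciding whether $k$ removals suffice is polynomial at rank $0$, W[$r+1$]-complete at finite rank $r\ge1$, and W[SAT]-complete at infinite rank. Thus excluding one pattern of height $r+1$ is as good as bounding the height by $r$, although lines may remain arbitrarily long. We also classify all hereditary classes for incisions on con arguments only, for short arguments, for bounded sharing of rules, and for protected rules and inclusion-minimality. The lower bounds hold for actual programs under generalized specificity.

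## 1 Introduction and Background

Defeasible Logic Programming (DeLP) decides whether an argument is warranted by marking a tree of defeaters (García and Simari 2004). Moguillansky et al. (2013) use this *dialectical tree* to guide revision in the style of Argument Theory Change (ATC). A new argument is added to the program, and rules are cut from its opponents until it prevails. Cutting a rule also deactivates every other argument that uses it. Such a *collateral incision* may eliminate a second opponent for free, or destroy a defender that the new argument needs.

That work analyses these effects through the geometry of the tree: which lines are adjacent, and at what kind of argument they part. It leaves aside both the number of removed rules and computational complexity. We study the question that joins these topics.

> How does the shape of the dialectical tree determine the difficulty of finding a least revision?

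Collateral incisions are the only source of difficulty here. If no rule occurs in two nodes, the optimum is the number of undefeated defeaters of the root.

We answer the question for every hereditary class of shapes, with the tree as part of the input and with defeats unaffected by removals. One integer, the rank of the class, fixes the complexity. Every level W[$t$] of the W-hierarchy with $t\ge2$ occurs. The main step is a flattening theorem: if a tree avoids a fixed pattern, the effect of removals on its marking is described by a formula of polynomial size whose depth depends only on the height of that pattern.

Section 2 shows by example why adjacency matters, and Section 3 collects the background. Section 4 proves the flattening theorem and realizes arbitrary trees by programs. The classification is in Section 5. Section 6 classifies three natural attempts to escape its lower bounds. Sections 7 and 8 discuss earlier work and conclude.

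## 2 Motivation

Suppose a new law faces three objections. Two are unanswered. The third is answered twice, but each answer shares a provision with one of the other objections.

**Example 1.** Let $\mathcal A$ have the defeaters $\mathcal B_1=\{x,p_1\}$, $\mathcal B_2=\{y,p_2\}$ and $\mathcal B_3=\{p_3\}$. Let $\mathcal B_3$ have the defeaters $\mathcal C_1=\{x,p_4\}$ and $\mathcal C_2=\{y,p_5\}$. Proposition 2 below gives a program with exactly this tree. Removing $x$ alone eliminates $\mathcal B_1$ and leaves $\mathcal B_3$ defeated, and symmetrically for $y$. Removing both reinstates $\mathcal B_3$.

This interaction escapes the operator of Moguillansky et al. (2013). Order singletons before larger sets, with $\{x\}$ and $\{y\}$ first. Each line has one con argument, so the selections are forced. The incisions are $\{x\}$, $\{y\}$ and $\{p_3\}$, and they satisfy the preservation principle. The alteration set starts from the two attacking lines and adds the lines opened by a *single* incision, of which there are none. The operator therefore removes a subset of $\{x,y\}$, and no such subset warrants $\mathcal A$. Hence Lemma 7, Theorem 6 and the success part of Theorem 12 of that article (arXiv numbering) fail as stated. We do not use them.

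The trouble comes from two lines that part at a con argument. We will see that unbounded nesting of branchings, alternately at pro and con arguments, is what makes revision progressively harder.

## 3 Overviews

### 3.1 DeLP and Argument Revision Overview

A program $(\Pi,\Delta)$ has a non-contradictory set $\Pi$ of facts and strict rules ($\leftarrow$), and a set $\Delta$ of defeasible rules ($\prec$). Both are finite and ground. An *argument* for a literal, its *claim*, is a minimal $\mathcal B\subseteq\Delta$ such that $\Pi\cup\mathcal B$ derives the literal and is non-contradictory. Two literals *disagree* if adding both to $\Pi$ gives a contradiction.

An argument $\mathcal C$ *defeats* $\mathcal B$ if its claim disagrees with that of a sub-argument $\mathcal B'$ of $\mathcal B$ that is not strictly preferred to $\mathcal C$. The defeat is *proper* if $\mathcal C$ is strictly preferred to $\mathcal B'$, and *blocking* otherwise.

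The usual preference is *generalized specificity*. A set $G$ of derivable literals *activates* $\mathcal B$ if $G$, $\mathcal B$ and the strict rules (without the facts) derive the claim of $\mathcal B$. It does so *non-trivially* if $G$ and the strict rules alone do not. Then $\mathcal C$ is strictly preferred to $\mathcal B$ if every non-trivial activation set of $\mathcal C$ activates $\mathcal B$, while some non-trivial activation set of $\mathcal B$ does not activate $\mathcal C$.

A *line* is a sequence of arguments, alternately *pro* and *con*, each defeating its predecessor. It is *acceptable* if each side is jointly consistent with $\Pi$, no two consecutive defeats are blocking, and no argument is repeated. Our results also hold if sub-arguments of earlier arguments are forbidden. The acceptable lines starting at $\mathcal A$ form its *dialectical tree*. A node is *undefeated* iff none of its children is, and $\mathcal A$ is *warranted* iff the root is undefeated.

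To revise by $\mathcal A$, one adds its rules and removes a set $\Psi\subseteq\Delta\setminus\mathcal A$. Throughout we make the assumption that underlies the hypothetical trees of ATC.

**(Stability)** Removing defeasible rules changes neither the defeats between surviving arguments nor their types.

The new tree is then obtained by deleting every node that meets $\Psi$, together with its descendants.

**Definition 1 (Labelled Tree).** A *shape* is a finite rooted tree. Nodes of even depth are pro and nodes of odd depth are con. A *labelled tree* is a shape $T$ with a finite set $R(v)$ of rules at each node, empty at the root. The subtree rooted at $v$ is $T_v$.

In a dialectical tree, the node of an argument $\mathcal B$ is labelled $\mathcal B\setminus\mathcal A$. Con labels are non-empty, because a con argument contradicts its parent and $\mathcal A$ does not.

Read each rule $x$ as a variable that is true when $x\in\Psi$, and put

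$$
\mathrm{hit}_v=\bigvee_{x\in R(v)}x,\qquad U_v=\neg\,\mathrm{hit}_v\wedge\bigwedge_{u\text{ child of }v}\neg U_u .
$$

If no proper ancestor of $v$ is hit, $U_v$ says that $v$ survives and is undefeated.

**Definition 2 (Warranting and Con-only Sets).** A set $\Psi$ is *warranting* if it satisfies $U_{\mathrm{root}}$. It is *con-only* if every hit pro node has a hit con ancestor.

A con-only set cuts lines only at con arguments, which is how ATC ensures that an alteration is effective.

**Definition 3 (Revision Problems).** Let $\mathfrak C$ be a class of shapes. An instance of $\mathrm{Rev}(\mathfrak C)$ is a labelled tree with shape in $\mathfrak C$ and non-empty con labels, together with a parameter $k$. The question is whether some warranting set has at most $k$ rules. In $\mathrm{ConRev}(\mathfrak C)$ the set must also be con-only.

### 3.2 Parameterized Complexity Overview

A problem is in FPT if it is solvable in time $f(k)n^{O(1)}$ with $f$ computable. The inclusions FPT $\subseteq$ W[1] $\subseteq$ W[2] $\subseteq\dots\subseteq$ W[SAT] are believed to be strict. Completeness for these classes refers to fpt-reductions.

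Let $\mathrm{And}_{0,d}$ and $\mathrm{Or}_{0,d}$ be the conjunctions and the disjunctions of at most $d$ literals. Let $\mathrm{And}_{t+1,d}$ consist of all conjunctions of $\mathrm{Or}_{t,d}$ formulas, and define $\mathrm{Or}_{t+1,d}$ dually. We insert unary gates freely. *Weighted satisfiability* asks for a model of weight $k$, that is, with exactly $k$ true variables. We use four known facts.

* **(F1)** For fixed $t\ge2$ and $d$, weighted satisfiability of $\mathrm{And}_{t,d}$ is in W[$t$]. It is W[$t$]-hard for $\mathrm{And}_{t,1}$ with only positive literals if $t$ is even, and with only negative literals if $t$ is odd (Downey and Fellows 1999; Flum and Grohe 2005).
* **(F2)** For arbitrary formulas it is W[SAT]-complete, even without negation (Abrahamson et al. 1995).
* **(F3)** Suppose a problem is accepted by a nondeterministic random access machine whose time, registers and numbers are bounded by $f(k)n^{O(1)}$, and which guesses numbers only in its last $g(k)$ steps, with $f,g$ computable. Then it is in W[1] (Chen et al. 2005).
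* **(F4)** Deciding whether a graph with a given partition into $q$ independent sets has a $q$-clique is W[1]-hard in $q$ (Fellows et al. 2009).

"Weight at most $k$" reduces to "weight $k$" by adding $k$ dummy variables. It is also standard that an outermost disjunction costs nothing. We need the following form.

**Lemma 1.** Fix $t\ge2$ and $d$. Given $\theta\in\mathrm{Or}_{t+1,d}$ and a CNF $\psi$, deciding whether $\theta\wedge\psi$ has a model of weight at most $k$ is in W[$t$].

*Proof:* Write $\theta=\bigvee_i\bigwedge_j\delta_{ij}$ with $\delta_{ij}\in\mathrm{Or}_{t-1,d}$. With new variables $z_i$, the formula $\psi\wedge(\bigvee_i z_i)\wedge\bigwedge_{i,j}(\neg z_i\vee\delta_{ij})$ is in $\mathrm{And}_{t,d}$. It has a model of weight at most $k+1$ iff $\theta\wedge\psi$ has one of weight at most $k$. Apply (F1). □

## 4 About Shapes and Marking

### 4.1 Patterns and Rank

Write $a\le b$ if $a$ is an ancestor of $b$ or $a=b$, and $a\sqcap b$ for the lowest common ancestor. For two distinct leaves, $a\sqcap b$ is the adjacency point of their lines.

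**Definition 4 (Pattern).** A shape $H$ is a *pattern* of $T$, written $H\preceq T$, if some map $f$ from the nodes of $H$ to those of $T$ sends root to root and satisfies, for all $a,b$:

1. $a\le b$ iff $f(a)\le f(b)$;
2. the depths of $a\sqcap b$ and $f(a)\sqcap f(b)$ have the same parity.

Otherwise $T$ *avoids* $H$.

A pattern thus remembers the order of the arguments, their sides (take $a=b$), and the side at which lines part. It forgets distances. The relation $\preceq$ is transitive, and deleting subtrees yields a pattern. For fixed $H$, the relation is tested in polynomial time by trying all maps.

**Definition 5 (Hereditary Class and Rank).** A non-empty class of shapes is *hereditary* if it contains all patterns of its members. Its *rank* is the supremum of the $r$ such that it contains every shape of height at most $r$.

By the labelled tree theorem of Kruskal (1960), with labels "root", "pro" and "con", each hereditary class is defined by finitely many excluded patterns. Membership is therefore decidable in polynomial time.

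**Example 2.** The following classes are hereditary.

* The shapes of height at most $h$ have rank $h$.
* The shapes in which no con node has two children have rank $1$.
* The shapes of Strahler number at most $p$ have rank $p-1$. These are the shapes whose ancestor order contains no complete binary tree of height $p$.

The last two classes contain arbitrarily long lines.

Let $\bullet$ be the one-node shape. Let $w\cdot H$ consist of a new root whose $w$ children are the roots of copies of $H$. Write $w^j\cdot H$ for $j$ applications of this operation. Every shape of height $r+1$ is a pattern of $w^{r+1}\cdot\bullet$ for large $w$, which gives the following.

**Remark 1.** If a hereditary class has finite rank $r$, then for some $w\ge2$ all its members avoid $w^{r+1}\cdot\bullet$.

### 4.2 Plans and Flattening

The statements of this subsection will be applied to subtrees. We therefore allow a non-empty root label, and call nodes *even* or *odd* by their depth in the tree at hand.

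**Definition 6 (Plan).** Let $\mathcal H$ be a finite non-empty set of shapes. An odd node $u$ is *heavy* if $H\preceq T_u$ for some $H\in\mathcal H$, and *light* otherwise. An *$\mathcal H$-plan* is a subtree $D$ containing the root such that:

1. the children in $D$ of each even node of $D$ are exactly its heavy children;
2. each odd node of $D$ has at most one child in $D$.

Let $\mathrm{End}(D)$ be the set of odd leaves of $D$, and $\mathrm{Light}(D)$ the set of light children of its even nodes.

A plan decides, for each heavy objection that it meets, whether to cut it or which reply to rely on. It postpones the light objections.

**Lemma 2.** With $D$ ranging over all $\mathcal H$-plans,

$$
U_{\mathrm{root}}\equiv\bigvee_D\Big(\bigwedge_{a\in D\text{ even}}\neg\,\mathrm{hit}_a\ \wedge\bigwedge_{u\in\mathrm{End}(D)}\mathrm{hit}_u\ \wedge\bigwedge_{u\in\mathrm{Light}(D)}\neg U_u\Big).
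$$

*Proof:* We use induction on the height. With $u$ ranging over the children of the root,

$$
U_{\mathrm{root}}\equiv\neg\,\mathrm{hit}_{\mathrm{root}}\wedge\bigwedge_{u\text{ light}}\neg U_u\wedge\bigwedge_{u\text{ heavy}}\Big(\mathrm{hit}_u\vee\bigvee_{a\text{ child of }u}U_a\Big).
$$

Parity and heaviness are the same in $T_a$ as in $T$. Expand each $U_a$ by induction and distribute. A disjunct then chooses, for each heavy child $u$, either $\mathrm{hit}_u$ or a child $a$ of $u$ with a plan of $T_a$. These choices are exactly the plans of $T$. □

In general there are exponentially many plans. An excluded pattern leaves only polynomially many.

**Lemma 3.** Let $w\ge2$ and $b=w|\mathcal H|$. If $T$ avoids $w\cdot H$ for every $H\in\mathcal H$, then every $\mathcal H$-plan has fewer than $b$ leaves.

*Proof:* Suppose $D$ has at least $b\ge2$ leaves, so none of them is the root. Replace each even leaf by its parent, which has no other child in $D$. This gives at least $b$ pairwise incomparable heavy nodes. The lowest common ancestor of any two has two children in $D$, so it is even.

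By the pigeonhole principle, some $w$ of these nodes $u_1,\dots,u_w$ satisfy $H\preceq T_{u_i}$ for the same $H\in\mathcal H$. Map the root of $w\cdot H$ to the root of $T$, and its $i$th copy of $H$ into $T_{u_i}$. Within one copy, depths are shifted by an odd number on both sides. Nodes in different copies are incomparable and have an even lowest common ancestor on both sides. Hence $w\cdot H\preceq T$, a contradiction. □

**Lemma 4.** Fix $\mathcal H$ and $w$. For $T$ as in Lemma 3, one can list all plans in polynomial time and compute an equivalence

$$
U_{\mathrm{root}}\equiv\bigvee_i\Big(\kappa_i\wedge\bigwedge_{u\in N_i}\neg U_u\Big).
$$

Here each $N_i$ is a set of light nodes and each $\kappa_i$ is a conjunction of literals. Fewer than $b$ literals of $\kappa_i$ are positive, and its negative literals come from labels of even nodes.

*Proof:* Heaviness is testable in polynomial time. A plan is determined by its leaves, so it suffices to try all sets of fewer than $b$ nodes. In Lemma 2, distribute over the fewer than $b$ disjunctions $\mathrm{hit}_u$ with $u\in\mathrm{End}(D)$. □

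One application removes one level from the excluded pattern and costs one level of the formula, however long the lines are.

**Proposition 1.** Fix $\mathcal H$, $w\ge2$, $j\ge0$ and $t,d\ge1$. Let $T$ avoid $w^j\cdot H$ for all $H\in\mathcal H$. Suppose a formula $\theta_u\in\mathrm{Or}_{t,d}$ is given for each node $u$ whose depth has the parity of $j$ and whose subtree avoids every member of $\mathcal H$. Then one can compute in polynomial time a formula $\theta\in\mathrm{Or}_{t+j,d}$ that agrees with $U_{\mathrm{root}}$ under every assignment for which each $\theta_u$ agrees with $U_u$.

*Proof:* For $j=0$, take $\theta_{\mathrm{root}}$. For $j\ge1$, apply Lemma 4 to the set $\{w^{j-1}\cdot H:H\in\mathcal H\}$. A light node $u$ has odd depth, and $T_u$ avoids every member of this set. By induction, $U_u$ can be replaced by a formula in $\mathrm{Or}_{t+j-1,d}$.

The negation of that formula lies in $\mathrm{And}_{t+j-1,d}$. Since $t+j-1\ge1$, this class contains the literals and is closed under conjunction. The whole expression is therefore in $\mathrm{Or}_{t+j,d}$. The recursion has constant depth, so the time is polynomial. □

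**Theorem 1 (Flattening).** Fix $r\ge0$ and $w\ge2$. If $T$ avoids $w^{r+1}\cdot\bullet$, a formula in $\mathrm{Or}_{r+2,1}$ equivalent to $U_{\mathrm{root}}$ is computable in polynomial time. If $r$ is even and all pro labels are empty, it can be taken in $\mathrm{Or}_{r+1,w}$.

*Proof:* Use Proposition 1 with $\mathcal H=\{w\cdot\bullet\}$ and $j=r$. When $T_u$ avoids $w\cdot\bullet$, apply Lemma 4 to $T_u$ and the set $\{\bullet\}$. No node is light, so $U_u\equiv\bigvee_i\kappa_i\in\mathrm{Or}_{2,1}$.

If $r$ is even, the relevant nodes $u$ are pro, and so are the even nodes of $T_u$. When their labels are empty, each $\kappa_i$ has fewer than $w$ literals. Then $\bigvee_i\kappa_i\in\mathrm{Or}_{1,w}$. □

### 4.3 From Labelled Trees to Programs

Lower bounds should concern trees that DeLP really produces. For a labelled tree $L$, let $\widehat L$ be obtained by adding a new *private* rule $p_v$ to the label of each non-root node $v$.

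**Proposition 2.** From $L$ one can construct in polynomial time a program and a new argument $\mathcal A$ whose labelled dialectical tree under generalized specificity is $\widehat L$. The expanded program satisfies stability.

*Proof:* Let $h$ be the height of $L$, and $|v|$ the depth of $v$. The set $\Pi$ has the facts $f_0,\dots,f_h$ and, for each edge $uv$, the rule ${\sim}f_0\leftarrow a_u,a_v$. Identify each $x$ occurring in a label with the defeasible rule $q_x\prec f_0$. For each node $v$, let $p_v$ be

$$
a_v\prec f_0,\dots,f_{|v|},\ (q_x)_{x\in R(v)} .
$$

Put $\mathcal A=\{p_{\mathrm{root}}\}$, and let $\Delta$ hold the other defeasible rules.

The arguments of the expanded program are $\emptyset$ for each fact, $\{x\}$ for $q_x$, and $\mathcal B_v=R(v)\cup\{p_v\}$ for $a_v$. There is none for ${\sim}f_0$, which contradicts a fact. The only disagreeing claims are $a_u,a_v$ for an edge $uv$.

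A set activates $\mathcal B_v$ non-trivially iff it contains $f_0,\dots,f_{|v|}$ and not $a_v$. Let $u$ be a child of $v$. Every non-trivial activation set of $\mathcal B_u$ activates $\mathcal B_v$, whereas $\{f_0,\dots,f_{|v|}\}$ does not activate $\mathcal B_u$. So the defeats are exactly the proper defeats of parents by children. The same reasoning applies after any removal of defeasible rules, which gives stability.

Every downward path from the root is acceptable. Each side contains no adjacent nodes, and the private rules prevent any argument on the path from being contained in another. □

The next lemma ensures that private rules offer no shortcut.

**Lemma 5.** Let $M$ be obtained from $L$ by taking $k+1$ copies of each labelled subtree at a child of the root. Then $\widehat M$ has a warranting set of size at most $k$ iff $L$ has one. If all pro labels of $L$ are empty, the set for $\widehat M$ can be chosen con-only.

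*Proof:* A warranting set for $L$ is warranting for $\widehat M$, and it hits no pro node if the pro labels of $L$ are empty. Conversely, let $\Psi$ be warranting for $\widehat M$ with $|\Psi|\le k$. For each child $u$ of the root of $L$, some copy of its subtree has no private rule in $\Psi$. That copy evaluates as in $L$. Hence the non-private rules of $\Psi$ falsify every such $U_u$ in $L$. □

## 5 Revision by the Fewest Rules

**Theorem 2 (Classification).** Let $\mathfrak C$ be a hereditary class of rank $r$.

1. If $r=0$, then $\mathrm{Rev}(\mathfrak C)$ and $\mathrm{ConRev}(\mathfrak C)$ are solvable in polynomial time.
2. If $1\le r<\infty$, then $\mathrm{Rev}(\mathfrak C)$ is W[$r+1$]-complete. The problem $\mathrm{ConRev}(\mathfrak C)$ is W[$r+1$]-complete for odd $r$ and W[$r$]-complete for even $r$.
3. If $r=\infty$, both problems are W[SAT]-complete.

*Proof:* **Upper bounds.** Being con-only is expressed by the CNF

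$$
\psi=\bigwedge_{a\text{ pro}}\ \bigwedge_{x\in R(a)}\Big(\neg x\vee\bigvee_{u\le a,\ u\text{ con}}\mathrm{hit}_u\Big).
$$

Both $\psi$ and $U_{\mathrm{root}}$ have polynomial size, so both problems are always in W[SAT]. Now let $r$ be finite and take $w$ from Remark 1.

If $r=0$, the root has fewer than $w$ children. Removing one rule from each gives a warranting con-only set. It therefore suffices to try all sets of fewer than $w$ rules.

If $r\ge1$, Theorem 1 and Lemma 1 put both problems in W[$r+1$]. Suppose further that $r$ is even. For a con-only set, erasing the pro labels does not change which nodes are deleted. We may therefore keep $\psi$ as it is and flatten the tree with erased pro labels. The second part of Theorem 1 and Lemma 1 put $\mathrm{ConRev}(\mathfrak C)$ in W[$r$].

**Lower bounds.** Lemma 5 preserves height. It is enough to construct labelled trees of height at most $r$, with empty labels allowed.

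Consider a formula whose gates alternate downwards from an output conjunction that reads only gates. Suppose every other gate reads only gates or only literals, with positive literals at disjunctions and negative literals at conjunctions. Use the gates as nodes. Label each bottom gate with the variables it reads, and leave the other labels empty. By induction, $U_v$ is equivalent to the gate $v$ if $v$ is a conjunction, and to its negation if $v$ is a disjunction. So the warranting sets are the models of the formula.

*Odd $r$.* Apply this translation to a positive formula in $\mathrm{And}_{r+1,1}$ with at least $k$ variables. The tree has height $r$ and empty pro labels. By monotonicity, there is a model of weight $k$ iff there is one of weight at most $k$. By (F1), both problems are W[$r+1$]-hard.

*Even $r\ge2$.* The preceding case at height $r-1$ shows that $\mathrm{ConRev}(\mathfrak C)$ is W[$r$]-hard. For $\mathrm{Rev}(\mathfrak C)$, take a negative formula $\varphi\in\mathrm{And}_{r+1,1}$ over a set $V$ of variables. Introduce rules $x^1,\dots,x^k$ for each $x\in V$. In the bottom conjunctions, replace $\neg x$ by $\neg x^1\wedge\dots\wedge\neg x^k$, and translate. Then give the root these additional children:

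* for each $i\le k$, a leaf labelled $\{x^i:x\in V\}$;
* for each $x\in V$ and $i<j\le k$, a node with empty label and two leaf children, labelled $\{x^i\}$ and $\{x^j\}$.

The height is still $r$. The first group forces a warranting set of size at most $k$ to have the form $\{x_1^1,\dots,x_k^k\}$. The second group says that $x_1,\dots,x_k$ are distinct. The rest of the tree says that $\{x_1,\dots,x_k\}$ satisfies $\varphi$. By (F1), the problem is W[$r+1$]-hard.

*Infinite rank.* Unary gates bring any negation-free formula into the required form. Argue as for odd $r$, using (F2). □

By Proposition 2, these lower bounds and those of Section 6 hold for trees of actual programs under generalized specificity.

**Corollary 1.** For $h\ge1$, $\mathrm{Rev}$ is W[$h+1$]-complete on trees of height at most $h$. For $p\ge2$, it is W[$p$]-complete on trees of Strahler number at most $p$.

**Remark 2.** The upper bounds need only an excluded pattern, but some closure assumption is needed for a classification. Binary trees contain every pattern, yet two removals always suffice for them.

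## 6 Towards Tractable Revision

We now restrict the size of arguments, then the sharing of rules, and finally drop the demand for minimum cardinality. Besides the shapes above, three families of obstructions appear:

* the *path* $P_w$ with $2w+1$ nodes, rooted at one end;
* the *spider* $S_w=w\cdot(1\cdot\bullet)$, with $w$ objections each answered once;
* the *forked spider* $F_w=w\cdot(2\cdot\bullet)$, with $w$ objections each answered twice.

Each family increases with $w$ under $\preceq$, so an excluded member may be assumed to have $w\ge2$.

### 6.1 Short Arguments

A path or a spider of short arguments can imitate one long argument. These turn out to be the only ways of doing so that affect the complexity.

**Definition 7 (Reduced Rank).** The *reduced rank* of $\mathfrak C$ is the supremum of the $j$ such that $\mathfrak C$ contains $w^j\cdot P_w$ for all $w$, or contains $w^j\cdot S_w$ for all $w$. It is $0$ if there is no such $j$.

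**Theorem 3.** Let $\mathfrak C$ be hereditary with reduced rank $\rho$, and fix $s\ge2$. Restricted to labels of size at most $s$, the problem $\mathrm{Rev}(\mathfrak C)$ is in FPT if $\rho=0$, W[$\rho+1$]-complete if $1\le\rho<\infty$, and W[SAT]-complete if $\rho=\infty$.

*Proof:* **Upper bounds.** Only finite $\rho$ needs proof. Choose $w\ge2$ such that all members of $\mathfrak C$ avoid $w^{\rho+1}\cdot P_w$ and $w^{\rho+1}\cdot S_w$. Put $d=2w^2s$.

Consider a subtree $T_u$ that avoids $P_w$ and $S_w$. Its height is less than $2w$. By Lemma 3, each of its $\{1\cdot\bullet\}$-plans $D$ has fewer than $w$ leaves, and hence fewer than $2w^2$ nodes. Every light node $v$ is a leaf, so $\neg U_v\equiv\mathrm{hit}_v$. Lemmas 2 and 4 thus give, in polynomial time,

$$
U_u\equiv\bigvee_D(\nu_D\wedge\mu_D).
$$

Here $\nu_D$ is a conjunction of fewer than $d$ negative literals, and $\mu_D$ is a conjunction of positive clauses of size at most $s$.

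Starting from the empty set, branch on the rules of an unsatisfied clause of $\mu_D$, to depth $k$. This yields a family $\mathcal X_D$ of at most $s^k$ models of $\mu_D$. A set of at most $k$ rules satisfies $\mu_D$ iff it includes a member of $\mathcal X_D$. Introduce one variable $y_X$ for each distinct set $X$ obtained in this way, and put

$$
\theta_u=\bigvee_D\ \bigvee_{X\in\mathcal X_D}(\nu_D\wedge y_X)\ \in\mathrm{Or}_{1,d}.
$$

Call an assignment *faithful* if its set $\Psi$ of true rules has size at most $k$, and each $y_X$ is true exactly when $X\subseteq\Psi$. Under faithful assignments, $\theta_u$ agrees with $U_u$.

Suppose $\rho\ge1$. Proposition 1, with $\mathcal H=\{P_w,S_w\}$ and $j=\rho+1$, gives $\theta\in\mathrm{Or}_{\rho+2,d}$ agreeing with $U_{\mathrm{root}}$ under faithful assignments. Enforce faithfulness by a CNF $\psi$ with further variables $x^1,\dots,x^k$ for each rule $x$. It expresses

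$$
y_X\leftrightarrow\bigwedge_{x\in X}x,\qquad x\rightarrow x^1\vee\dots\vee x^k,\qquad \neg x^i\vee\neg z^i\quad(x\ne z).
$$

Every model of $\psi$ is faithful. Every set of at most $k$ rules extends to a model of $\psi$ of weight at most $2k+2^k$. The construction takes fpt time, so Lemma 1 gives membership in W[$\rho+1$].

Suppose $\rho=0$. Apply Lemma 4 to the whole tree with $\mathcal H=\{P_w,S_w\}$. Replace each $U_u$ by $\theta_u$, writing out $y_X$ as $\bigwedge_{x\in X}x$. Each disjunct becomes a CNF with at most $d$ positive literals per clause. Starting from the empty set, branch on the positive literals of a violated clause. A search tree with at most $d^k$ leaves finds a model of size at most $k$ if one exists.

**Lower bounds.** Let $1\le\rho<\infty$, and let $Q\in\{P,S\}$ be such that $w^\rho\cdot Q_w\in\mathfrak C$ for all $w$. Take the trees of height $\rho$ used for W[$\rho+1$]-hardness in Theorem 2, before Lemma 5 is applied. Only their leaves have non-empty labels.

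Replace each leaf with non-empty label $\{x_1,\dots,x_n\}$ by a copy of $Q_n$ rooted there. Label the $n$ non-root even nodes of this copy $\{x_1\},\dots,\{x_n\}$, and leave its other nodes empty. For both choices of $Q$, the formula at the root of the copy is equivalent to $\neg x_1\wedge\dots\wedge\neg x_n$. The warranting sets are therefore unchanged.

After Lemma 5, every label has at most two rules. For large $w$, the shape is obtained from $w^\rho\cdot Q_w$ by deleting subtrees, so it lies in $\mathfrak C$. If $\rho=\infty$, then $\mathfrak C$ contains every shape, and the same replacement applies to the W[SAT]-hard instances. □

### 6.2 Bounded Sharing of Rules

Let $c$ be the largest number of nodes whose labels contain the same rule. It bounds the collateral incisions caused by removing one rule. Taking it as an additional parameter brings every class down to W[1].

**Theorem 4.** Let $\mathfrak C$ be hereditary. With parameter $k+c$, the problem $\mathrm{Rev}(\mathfrak C)$ is in FPT if $\mathfrak C$ omits some spider. Otherwise it is W[1]-complete, and it is hard already for $c\le4$.

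*Proof:* **Tractability.** Suppose $S_w\notin\mathfrak C$, and list the $\{1\cdot\bullet\}$-plans by Lemma 4. Light nodes are leaves. So a plan $D$ asks for at most $k$ rules that hit no even node of $D$ and hit every node of $\mathrm{End}(D)\cup\mathrm{Light}(D)$. If this set has more than $ck$ nodes, discard the plan. Otherwise use dynamic programming over its subsets, in time $2^{ck}n^{O(1)}$.

**Membership in W[1].** We use (F3), for arbitrary shapes. In polynomial time, tabulate:

* the nodes hit by each rule, and all lowest common ancestors;
* for $a<b$, the child of $a$ in the direction of $b$;
* each value $U_a(\emptyset)$, and the number of children $u$ of $a$ with $U_u(\emptyset)=1$;
* for $a\le b$ and $\beta\in\{0,1\}$, the value $g(a,b,\beta)$ of $U_a$ when its subformula $U_b$ is replaced by $\beta$ and all remaining variable occurrences are false.

Now guess a set $\Psi$ of at most $k$ rules. Let $Z$ be the closure under $\sqcap$ of the root and the hit nodes, so $|Z|\le2ck+1$. We compute $U_a(\Psi)$ for $a\in Z$ from the bottom up. If $a$ is hit, the value is $0$.

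Otherwise, consider the at most $|Z|$ children $u$ of $a$ whose subtrees meet $Z$. By closure, $Z\cap T_u$ has a unique topmost node $b$, and all hit nodes of $T_u$ lie in $T_b$. Hence $U_u(\Psi)=g(u,b,U_b(\Psi))$. All other children keep their original values. Correct the tabulated count for $a$ accordingly. Then $U_a(\Psi)=1$ iff the corrected count is zero. The number of steps from the first guess onwards depends only on $k+c$.

**Hardness.** Suppose $\mathfrak C$ contains all spiders. Take a graph with $q\ge4$ independent vertex classes, as in (F4), and use its edges as rules. Give the root of $L$ these children:

* for each pair of classes, two leaves, both labelled with the edges between those classes;
* for each vertex $v$, a node $b_v$ with empty label, whose only child is a leaf labelled with the edges at $v$.

The instance is $\widehat L$ with $k=\binom q2+q$. Its shape is a pattern of a spider, and $c\le4$. A $q$-clique gives a warranting set: its edges, together with the private rule of $b_v$ for each of its vertices $v$.

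Conversely, let $\Psi$ be warranting with $|\Psi|\le k$. Let $Y$ be the set of endpoints of edges in $\Psi$. For $v\in Y$, the child of $b_v$ is hit, so $\Psi$ contains the private rule of $b_v$. Suppose $m$ pairs of classes have no edge in $\Psi$. Each such pair requires two private rules. Therefore

$$
\binom q2-m+2m+|Y|\le k,\qquad\text{that is,}\qquad m+|Y|\le q .
$$

If $z$ classes are disjoint from $Y$, then $|Y|\ge q-z$, so $m\le z$. Every pair involving such a class is among the $m$ pairs, so $m\ge z(q-1)/2\ge3z/2$. Thus $m=z=0$. The set $Y$ has exactly one vertex in each class, and every two of them are joined by an edge. □

### 6.3 Protected Rules and Inclusion-Minimal Change

In a legal setting some rules, such as constitutional ones, may not be removed. One may also be content with a warranting set that has no warranting proper subset. The two requirements have the same threshold: whether the fork of Example 1 can be repeated without bound.

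**Theorem 5.** Let $\mathfrak C$ be hereditary. Consider the following problems for labelled trees with shape in $\mathfrak C$.

(a) Given a set $E$ of protected rules, is some warranting set disjoint from $E$?

(b) Is a given warranting set inclusion-minimal?

If $\mathfrak C$ omits some forked spider, both are solvable in polynomial time. An inclusion-minimal warranting set disjoint from $E$ can then be found in polynomial time whenever one exists. Otherwise (a) is NP-complete and (b) is coNP-complete.

*Proof:* Suppose $F_w\notin\mathfrak C$. Apply Lemma 4 with $\mathcal H=\{2\cdot\bullet\}$. For a light node $u$, the subtree $T_u$ avoids $2\cdot\bullet$. A second application, to $T_u$ with the set $\{\bullet\}$ and $w=2$, writes $U_u$ as a DNF with at most one positive literal per term.

Thus $U_{\mathrm{root}}$ is a disjunction of polynomially many dual Horn formulas, that is, CNFs with at most one negative literal per clause. Their satisfiability is decidable in polynomial time (Schaefer 1978). Adding the clauses $\neg x$ for $x\in E$ solves (a) and produces a witness.

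A warranting $\Psi$ is minimal iff no $\Psi\setminus\{x\}$ with $x\in\Psi$ includes a warranting set. These are $|\Psi|$ instances of (a). Passing repeatedly to a smaller witness yields a minimal set.

Now suppose $\mathfrak C$ contains all forked spiders. Membership in NP and in coNP is clear. Let $\varphi$ be a CNF with non-empty clauses. Take one rule for each literal over its variables, and one more rule $z$. Let $\Psi_0$ be the set of all these rules. Give the root of $L$ these children:

* for each clause, a leaf labelled with its literals;
* for each variable, a node labelled $\{z\}$ with two leaf children, labelled with its positive and its negative literal respectively;
* for each literal $\ell$, a node labelled $\{\ell\}$ with one leaf child labelled $\{z\}$.

The shape is a pattern of a forked spider, and $\Psi_0$ is warranting in $\widehat L$. By the third group, a warranting subset of $\Psi_0$ that contains $z$ equals $\Psi_0$. A subset without $z$ is warranting iff it meets every clause and contains no complementary literals.

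So $\Psi_0$ is minimal iff $\varphi$ is unsatisfiable. Protecting $z$ and all private rules gives a positive instance of (a) iff $\varphi$ is satisfiable. □

## 7 Related Work

Revision of DeLP programs by incisions on dialectical trees is due to Moguillansky et al. (2008; 2013). From them we take collateral incisions, hypothetical trees, adjacency and the special role of con arguments. Their attacking sets are families of lines that never part at an undefeated argument. Our plans branch in the same way, and Lemma 3 bounds their number of lines. Cecchi et al. (2006) study the complexity of DeLP reasoning, with the program as input. That is a separate cost from the one measured here.

Making arguments acceptable by changing a framework is known as enforcement (Baumann and Brewka 2010). Wallner et al. (2017) determine its classical complexity in abstract argumentation, and Rapberger and Ulbricht (2023) treat structured formalisms. Kim et al. (2014) give parameterized results on repairing extensions. Mahmood et al. (2021) classify parameterized problems of logic-based argumentation by the constraint language. We know of no earlier classification by the shape of the dispute, in argumentation or for weighted satisfiability.

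The closest technical results concern weighted satisfiability. At bounded height, Theorem 2 is essentially a translation of the normalization and monotone collapse theorems of Downey and Fellows (1999). Flum and Grohe (2005, Lemma 3.1) flatten formulas of bounded depth and weft by distributivity. Theorem 1 needs no depth bound, only one excluded pattern, and this is what allows all hereditary classes to be covered. The excluded complete alternating trees are those familiar from depth lower bounds (Sipser 1983). Kanj and Xia (2011) restrict the genus of normalized circuits of fixed depth. Our shapes place no restriction on where variables recur.

Several standard devices are borrowed. Replacing short positive clauses by their small hitting sets, as in Theorem 3, appears in the proof of the monotone collapse in Flum and Grohe (2005). The reduction in Theorem 4 uses edge selection in the manner of Fellows et al. (2009). The switch $z$ in Theorem 5 is the usual device for minimal model checking (Cadoli 1992).

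Finally, least changes to the value of a game tree are measured by conspiracy numbers (McAllester 1988) and proof numbers (Allis et al. 1994). Plans are partial proof trees in that sense. Gao (2021) shows that proof numbers are NP-hard to compute once nodes are shared. For shared rules, our results locate the difficulty exactly, class by class.

## 8 Conclusions

For explicitly given trees satisfying stability, each problem considered has been classified on every hereditary class of shapes. The table lists some cases. Entries other than P and FPT denote completeness.

| Shapes | Fewest rules | Con-only | Short arguments | Parameter $k+c$ | Protected rules |
|---|---|---|---|---|---|
| Height $\le1$ | W[2] | W[2] | FPT | FPT | P |
| Height $\le2$ | W[3] | W[2] | FPT | W[1] | NP |
| Height $\le h$, $h\ge3$ | W[$h+1$] | W[$2\lceil h/2\rceil$] | W[$h-1$] | W[1] | NP |
| No con node with two children | W[2] | W[2] | W[2] | W[1] | P |
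| All | W[SAT] | W[SAT] | W[SAT] | W[1] | NP |

With unrestricted arguments, the complexity is governed by nested wide branching, whatever the length of the lines. Cutting only at con arguments saves one level at positive even rank and none at odd rank. The degrees of the polynomials in our upper bounds depend on the excluded pattern, and we have not tried to optimize them.
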